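# Near-Optimal Power of the Cauchy Combination Test against Matched Gaussian Alternatives under Arbitrary Dependence Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cauchy combination test (CCT) is intended for strongly dependent $p$-values, but its known optimality properties require weak dependence. We compare it with the most powerful test based on the full data, in a Gaussian mean model with known covariance. An alternative is *matched* to a $p$-value if that $p$-value gives the most powerful test against it at every level. We show that (i) for $m$ unbiased tests with any dependence, a CCT with a closed-form valid cutoff asymptotically attains the Neyman–Pearson power against the weighted mixture of matched alternatives, if the level $\alpha\to0$ and $\log\log m=o(\sqrt{\log(1/\alpha)})$; (ii) if the Cauchy tail approximation holds and $\log(1+m)\le\alpha^{-1/2}$, the loss of power is at most $(1+o(1))/(2e\sqrt{\pi\log(1/\alpha)})$, and no test has a smaller worst-case constant; (iii) in the setting of (i), every test, including the exactly calibrated minimum $p$-value test, is dominated up to $o(1)$ on matched alternatives by a suitably weighted CCT; and (iv) for two-sided $z$-tests at a fixed level, with no condition on $m$ or the correlation matrix, the exactly calibrated truncated CCT detects one randomly located effect at $1+o(1)$ times any strength at which some test detects it at every location. The minimum $p$-value test fails both (i) and (iv).

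## 1 Introduction

A global hypothesis is often examined with many tests on the same data, each designed for a different alternative. Examples are the variants in a genomic region, or several genetic models for one variant. The resulting $p$-values $p_1,\dots,p_m$ are dependent, and the analyst does not know which test is the right one. Tippett's minimum $p$-value test (MINP) is the classical remedy. Its exact calibration requires the joint null distribution.

Liu and Xie (2020) introduced the statistic
$$\mathrm{CCT}=\sum_{i=1}^m\omega_iY_i,\qquad Y_i=\tan\{(0.5-p_i)\pi\},$$
with nonnegative weights summing to one. For pairwise normal test statistics they proved that, under the null,
$$\lim_{t\to\infty}\frac{P(\mathrm{CCT}>t)}{0.5-\arctan(t)/\pi}=1.\tag{1}$$
Long et al. (2023) obtained (1) from conditions on the joint tails of the $p$-values, and Yang and Xue (2026) allowed approximate $p$-values. We also consider the truncated statistic $\mathrm{TCCT}=\sum_i\omega_iY_i^+$ of Chen et al. (2025), where $y^\pm=\max(\pm y,0)$.

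Less is known about power. Liu and Xie (2020) and Fang et al. (2023) obtained the detection boundary for very sparse signals under banded correlation. Ota (2026) treated vanishing equicorrelation. Long et al. (2023, Theorem 5) stated that the CCT is asymptotically no less powerful than the MINP when correlations decay, an assumption that excludes their own spiked models. Gui, Jiang and Wang (2025) found that heavy-tailed combinations of a fixed number of asymptotically independent $p$-values become equivalent to Bonferroni's test as $\alpha\to0$. Gui, Mao, Wang and Wang (2025) showed that, under regularly varying copulas, tail index one is best among valid heavy-tailed combinations.

These results do not say how much power the CCT gives up under general dependence, relative to the best test that knows the dependence and sees the full data. We answer this question for Gaussian data when one of the component tests is the right one. At small levels the loss is small, and we determine its worst-case leading constant. For $z$-tests we also obtain an efficiency theorem with no restriction on $m$.

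The connection between reciprocal $p$-values and Bayesian model averaging is due to Good (1958) and Wilson (2019). Vovk and Wang (2021) developed the averaging of calibrated $p$-values. Average likelihood ratios as alternatives to maxima were studied by Andrews and Ploberger (1994), Addario-Berry et al. (2010) and Chan and Walther (2013). Our main tool is the inequality for log-convex functions of Gozlan et al. (2017), who also credit it to van Handel. It extends the Bayes factor bound $e^{z^2/2}$ of Edwards et al. (1963) to any dimension.

Section 2 states the main results. Section 3 gives two models in which competing tests fail, and Section 4 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Main Results

We observe a Gaussian vector with known covariance. After whitening, $X\sim N_d(\mu,I)$, and we test $H_0:\mu=0$. The dimension $d$ is arbitrary. Each $p_i$ is a function of $X$ that is uniform on $[0,1]$ under the null law $P_0$.

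An alternative is a probability distribution $Q$ for $\mu$. It gives $X$ the law $P_Q$, with likelihood ratio
$$L_Q(x)=\int e^{\mu^\top x-|\mu|^2/2}\,Q(d\mu).$$
Let $\beta^*_\alpha(Q)$ be the largest power of a level-$\alpha$ test against $P_Q$. We call $Q$ *matched* to $p_i$ if $L_Q$ is almost surely a nonincreasing function of $p_i$. The set $\mathcal M_i$ of such $Q$ includes the point mass at zero. We use the following assumptions where indicated.

**(A1)** The component tests are unbiased: $P_\mu(p_i>1-x)\le x$ for all $i$, $\mu$ and $x\in(0,1)$.

**(A2)** The components are two-sided $z$-tests: $p_i=2\{1-\Phi(|Z_i|)\}$, where $Z_i=u_i^\top X$ and $|u_i|=1$. The correlation matrix $R=(u_i^\top u_j)$ is arbitrary.

Here $\Phi$ and $\phi$ are the standard normal distribution function and density. The following are examples of matched pairs.

1) *A single effect.* Under (A2), let $P_{i,\theta}$ be the law of $X$ when $\mu=\pm\theta u_i$ with equal probabilities. Its likelihood ratio is $L_{i,\theta}=e^{-\theta^2/2}\cosh(\theta Z_i)$, so it is matched to $p_i$ for every $\theta$. The mean of $Z$ is $\pm\theta$ times the $i$th column of $R$. This is the law of marginal association statistics when variable $i$ is causal.

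2) *A group effect.* The chi-squared test for a subspace is matched to every rotation-invariant $Q$ on that subspace.

3) *A variance component.* For a nonzero positive semidefinite $B$, the test based on $X^\top BX$ is matched to $N(0,cB(I-cB)^{-1})$ for all $0<c<1/\lambda_{\max}(B)$.

4) *Any prior.* Every $Q$ other than the point mass at zero, sparse or dense, is matched to the $p$-value of $L_Q$.

By Anderson's inequality, (A1) holds in Examples 1 to 3, and in Example 4 when $Q$ is symmetric.

Write $z_a=\Phi^{-1}(1-a)$ and $\xi_a=\cot(\pi a)$. The *exactly calibrated* test based on a statistic $T$ rejects when $P_0(T\ge t)\le\alpha$ at the observed value $t$. Its rejection region contains every region $\{T\ge c\}$ of null probability at most $\alpha$.

### 2.1 Power of the CCT relative to the most powerful test

For $0<a<1/2$, define
$$\delta(a)=\sup_{c>0}\Big\{\Phi(c)-\Phi\Big(c+z_a-\sqrt{z_a^2+c^2}\Big)\Big\}.$$
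This function is nondecreasing. At $a=10^{-2}$, $10^{-3}$, $2.5\times10^{-6}$ and $5\times10^{-8}$ it is approximately $0.08$, $0.06$, $0.04$ and $0.03$.

**Theorem 1.** *Let $0<a\le\alpha<1/2$ with $a\le0.025$. Let $Q=\sum_i\omega_iQ_i$, where $Q_i\in\mathcal M_i$. Then*
$$\beta^*_\alpha(Q)-P_Q(\mathrm{TCCT}\ge\xi_a)\le\delta(a)+\frac{\log(\alpha/a)}{\sqrt{2\pi}\,z_\alpha}.\tag{2}$$
*Under (A1), the same holds for the CCT with $3\sqrt{a\log(1+m)}$ added to the right side. As $a\to0$,*
$$\delta(a)\sim\frac1{e\sqrt{2\pi}\,z_a}\sim\frac1{2e\sqrt{\pi\log(1/a)}}.\tag{3}$$

The bound (2) does not involve $m$, $d$, the effect sizes or the dependence. The benchmark $\beta^*_\alpha(Q)$ is allowed to use all of them.

The cutoff $\xi_\alpha$ can have size above $\alpha$, so a fair comparison needs a valid cutoff. A logarithmic correction of the kind introduced by Vovk and Wang (2020) suffices. Define the *shortfall* of a level-$\alpha$ test $\psi$ by
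$$S(\psi)=\sup\Big\{\beta^*_\alpha(Q)-E_Q\psi:\ Q=\sum_i\omega_iQ_i,\ Q_i\in\mathcal M_i\Big\}.$$

**Corollary 1.** *Assume (A1). Let $\alpha\le0.05$ and $a=\alpha/\{3\log(1+m)\}$. The test $\{\mathrm{CCT}\ge\xi_a\}$ has level $\alpha$, and its shortfall is at most*
$$\Delta(\alpha,m)=\delta(\alpha)+\frac{\log\{3\log(1+m)\}}{\sqrt{2\pi}\,z_\alpha}+\sqrt{3\alpha}.$$
*The same is true of the exactly calibrated CCT. Both statements hold for the TCCT without (A1).*

We have $\Delta(\alpha,m)\to0$ when $\alpha\to0$ and $\log\log m=o(\sqrt{\log(1/\alpha)})$. In that range one test, which uses no information about the dependence, is asymptotically most powerful against all these mixtures simultaneously. When the Cauchy approximation holds, we can identify the leading constant.

**Theorem 2.** *Let $\alpha\to0$, with the model allowed to depend on $\alpha$.*

*(i) Assume (A1) and $\log(1+m)\le\alpha^{-1/2}$. Suppose that $P_0(\mathrm{CCT}\ge\xi_a)\le\alpha$ for some $a\le\alpha$ with $a/\alpha\to1$, as is the case in any fixed model satisfying (1). Then the exactly calibrated CCT has shortfall at most $(1+o(1))/(e\sqrt{2\pi}\,z_\alpha)$.*

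*(ii) Assume (A2) with $R=I$, equal weights, $m\to\infty$ and $\log m=o(\log(1/\alpha))$. Then every level-$\alpha$ test has shortfall at least $(1-o(1))/(e\sqrt{2\pi}\,z_\alpha)$.*

The model in (ii) satisfies the conditions of (i), because the CCT is then exactly standard Cauchy. Hence no test, even one that knows the dependence, has a better worst-case constant.

### 2.2 Power comparison with the MINP and other tests

Theorem 1 concerns average power. With suitable weights, the comparison holds at each matched alternative.

**Theorem 3.** *Assume (A1), and take $\alpha$ and $a$ as in Corollary 1. For every level-$\alpha$ test $\psi$ there is one weight vector $\omega$ such that*
$$P_Q(\mathrm{CCT}\ge\xi_a)\ge E_Q\psi-\Delta(\alpha,m)\qquad\text{for all }Q\in\mathcal M_1\cup\dots\cup\mathcal M_m.$$

The competitor may be the exactly calibrated MINP, generalized higher criticism or generalized Berk–Jones test. The weights depend on $\psi$ and the model, but not on the location or strength of the effect.

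Call $R$ *homogeneous* if it is invariant under a transitive group of permutations. Equicorrelation and circulant matrices are examples. Under (A2) with homogeneous $R$, the powers of the MINP and the equally weighted CCT against $P_{i,\theta}$ do not depend on $i$. Corollary 1 then gives
$$\beta_{\mathrm{CCT}}\ge\beta_{\mathrm{MINP}}-\Delta(\alpha,m)$$
for every $i$ and $\theta$, without any decay of correlations.

### 2.3 Power of the truncated CCT for unrestricted $m$

For $z$-tests, exact calibration and a slightly stronger signal remove the dependence on $m$.

**Theorem 4.** *There is an absolute constant $\alpha_0>0$ with the following property. Assume (A2), let $\alpha\le\alpha_0$, and put $\ell=\log(1/\alpha)$ and $\eta=10(\log\ell)/\ell$. Suppose that some level-$\alpha$ test has power $\beta_i\ge1/2$ against $P_{i,\theta_i}$ for every $i$, where $\theta_i>0$. For a probability vector $\nu$, let $\beta_\nu(i,\theta)$ be the power against $P_{i,\theta}$ of the exactly calibrated TCCT with weights $\omega_i\propto\nu_i/\theta_i^2$.*

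*(i) For every $\nu$ and all $\theta_i'\ge(1+\eta)\theta_i$,*
$$\sum_i\nu_i\beta_\nu(i,\theta_i')\ge\sum_i\nu_i\beta_i-2/\ell.$$

*(ii) For some $\nu$, we have $\beta_\nu(i,\theta)\ge\beta_i-2/\ell$ for all $i$ and all $\theta\ge(1+\eta)\theta_i$.*

*Both statements hold for the CCT with $2/\ell$ replaced by $2/\ell+\alpha\log(1+m)/\min_i\theta_i^2$.*

Effect sizes grow like the square root of the sample size. So the TCCT matches the competitor, up to $2/\ell$, with a vanishing fraction of additional observations. When the $\theta_i$ are equal, $\omega=\nu$, and the test in (i) does not use the effect size.

We now fix the level and consider a sequence of models with $m\to\infty$. Let $P^{(k)}_\theta$ be the law of $X$ when
$$\mu=\theta\sum_{j=1}^ks_ju_{I_j},$$
where the locations $I_j$ have distribution $\omega$, the signs $s_j$ are uniform, and all are independent. Call $\theta=\theta_m$ *detectable* if there are tests whose size tends to zero and whose power against $P_{i,\theta}$ tends to one uniformly in $i$. Call $\theta^*=\theta^*_m$ a *detection boundary* if, for every $\epsilon\in(0,1)$, the strength $(1+\epsilon)\theta^*$ is detectable and $P^{(1)}_{(1-\epsilon)\theta^*}$ is contiguous to $P_0$.

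**Theorem 5.** *Assume (A2), with arbitrary correlation matrices and weights. Consider the exactly calibrated TCCT at a fixed level.*

*(i) If $\theta$ is detectable, there is $\eta_m\to0$ such that the power against $P^{(1)}_{\theta'}$ tends to one whenever $\theta'\ge(1+\eta_m)\theta$.*

*(ii) If $\theta^*$ is a detection boundary, then for all fixed $k\ge1$ and $\epsilon\in(0,1)$ the power against $P^{(k)}_{(1+\epsilon)\theta^*}$ tends to one, while $P^{(k)}_{(1-\epsilon)\theta^*}$ is contiguous to $P_0$.*

*The same holds for the CCT if $\log m=O(\theta^2)$ in (i), or $\log m=O(\theta^{*2})$ in (ii).*

Thus the TCCT attains the boundary, with its sharp constant, whenever a boundary exists. There is no need to compute it.

## 3 Two Correlation Models

The following models satisfy (A2), and we use equal weights in both.

- **Model 1 (spiked correlation).** Let $V,W_1,\dots,W_n$ be the coordinates of $X$, and put $m=2^n$ and $\rho=n^{-1/4}$. For $v\in\{-1,1\}^n$, set
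$$Z_v=\sqrt\rho\,V+\sqrt{(1-\rho)/n}\sum_{j=1}^nv_jW_j.$$
- **Model 2 (two blocks).** Let $m=\lceil1/\alpha\rceil=m_1+m_2$. There are $m_1$ copies of one statistic and $m_2$ further statistics. The $m_2+1$ distinct statistics are independent.

**Theorem 6.** *(i) In Model 1, fix $\alpha$ and let $n\to\infty$ with $\theta/n^{1/8}\to\infty$ and $\theta/n^{1/4}\to0$. Against each $P_{v,\theta}$, the power of the exactly calibrated TCCT tends to one and that of the exactly calibrated MINP tends to $\alpha$.*

*(ii) Let $\psi$ be the exactly calibrated MINP, or the exactly calibrated test based on $\sum_ip_i^{-r}$ for a fixed $r>0$, $r\ne1$. The block sizes in Model 2 can be chosen so that $S(\psi)\to1$ as $\alpha\to0$, while the shortfall of the CCT in Corollary 1 tends to zero.*

By (i), the MINP can need unboundedly many times more observations than the TCCT, even for homogeneous $R$. By (ii), Corollary 1 has no analogue for these sums when $r\ne1$, which singles out the tail index of the Cauchy distribution.

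## 4 Discussion

The Cauchy transformation is usually justified by the stability of its null tail. Our results give a second justification: in the Gaussian mean model at small levels, it combines most powerful tests into a nearly most powerful test.

Some restriction on the alternative is needed. Take equicorrelation $\rho\in(0,1)$ and shift only $Z_1$, by $\sqrt{2r\log m}$ with $1-\rho<r<1$. The null maximum is $\sqrt{2(1-\rho)\log m}+O_p(1)$, so the exactly calibrated MINP is consistent. The shift changes the equally weighted CCT by only $o_p(1)$. With a random sign, this alternative is matched to the first coordinate of $R^{-1}Z$ rather than to $Z_1$. This agrees with the use of transformed statistics by Hall and Jin (2010).

We have not treated unknown variances, discrete data, or marginal $z$-tests with a growing number of effects. The weights in Theorems 3 and 4(ii) come from an existence argument. Exact calibration requires the null distribution, and the constant $\alpha_0$ from our proof is very small, so Theorem 4 is an asymptotic guarantee in practice.

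## Supplementary Materials

### Technical Details

We use the following published results. Let $K\subset\mathbb R^d$ be convex.

- **Ehrhard (1983).** For convex $f$, the function $s\mapsto\Phi^{-1}\{P_0(f(X)\le s)\}$ is concave.
- **Anderson (1955).** If $K=-K$, then $P_{r\mu}(K)$ is nonincreasing in $r\ge0$.
- **Prékopa (1973).** The function $\mu\mapsto P_\mu(K)$ is log-concave.
- **Nelson (1973).** Let $U_\rho f(x)=Ef(\rho x+\sqrt{1-\rho^2}\,G)$, where $G\sim N_d(0,I)$ and $0<\rho<1$. Then $\|U_\rho f\|_q\le\|f\|_2$ for $q=1+\rho^{-2}$, with norms taken under $P_0$.
- **Fan (1972).** Let $f(x,y)$ be defined for $x,y$ in a compact convex set, lower semicontinuous in $x$ and concave in $y$. Then some $x$ satisfies $\sup_yf(x,y)\le\sup_yf(y,y)$.

We begin with four lemmas. Part (i) of the first is due to Gozlan et al. (2017) and van Handel. We include its short proof.

**Lemma 1.** *(i) If $Q$ is not the point mass at zero, there is a strictly increasing convex function $g:\mathbb R\to\mathbb R$ such that $\log L_Q(X)$ has, under $P_0$, the law of $g(N)$ with $N\sim N(0,1)$. Moreover, $g(x)\le(x^+)^2/2$.*

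*(ii) If $Q\in\mathcal M_i$, then $L_Q\le\exp\{(z_{p_i}^+)^2/2\}$ almost surely.*

*Proof.* (i) The function $\log L_Q$ is finite, convex, real analytic and nonconstant. It is therefore unbounded above, and its level sets are null. By Ehrhard's result, $s\mapsto\Phi^{-1}\{P_0(\log L_Q\le s)\}$ is a concave increasing bijection from $(\inf\log L_Q,\infty)$ onto $\mathbb R$. Let $g$ be its inverse. A supporting line of $g$ at $x$, with slope $\lambda\ge0$, gives
$$1=Ee^{g(N)}\ge e^{g(x)-\lambda x+\lambda^2/2}.$$
Hence $g(x)\le\lambda x-\lambda^2/2\le(x^+)^2/2$.

(ii) The case $L_Q=1$ is clear. Otherwise write $L_Q=f(p_i)$ with $f$ nonincreasing. The nondecreasing functions $f(1-\Phi(x))$ and $e^{g(x)}$ map $N(0,1)$ to the same law, so they agree almost everywhere. Now apply (i). ∎

**Lemma 2.** *For $0<a\le0.025$ there are $A\ge1$ and $B>0$ such that $A+B\xi_a=e^{z_a^2/2}$ and*
$$\exp\{(z_p^+)^2/2\}\le A+B\{\cot(\pi p)\}^+,\qquad0<p<1.$$

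*Proof.* For $x\ge0$, put $y(x)=\cot[\pi\{1-\Phi(x)\}]$ and define $H$ by $H(y(x))=e^{x^2/2}$. Since $y'=\pi\phi(1+y^2)$,
$$H'(y(x))=\frac{xe^{x^2/2}}{\pi\phi(x)(1+y^2)},\qquad\frac d{dx}\log H'(y(x))=-2D(x),$$
where $D=w-x-1/(2x)$ and $w=\pi\phi y$. From $w'=w^2-xw+\pi^2\phi^2$ we obtain
$$D'=\Big(w+\frac1{2x}\Big)D+\Big(\frac3{4x^2}+\frac\pi2e^{-x^2}-\frac12\Big).$$
The last bracket is strictly decreasing and changes sign once. So, after multiplication by a positive integrating factor, $D$ first increases and then decreases. It is negative near zero. It is positive for large $x$, because the expansion of Mills' ratio gives $w=x+1/x+O(x^{-3})$. Hence $D$ changes sign exactly once. It follows that $H$ is strictly convex on some $[0,y_1]$ and strictly concave on $[y_1,\infty)$.

The intercept $H(y)-yH'(y)$ of the tangent equals $1$ at zero, decreases on $[0,y_1]$, and then increases. At $y=\xi_{0.025}<12.71$ we have $H(y)>6.82$ and $H'(y)<0.45$, so the intercept exceeds $1.1$. Thus, for $a\le0.025$, we have $\xi_a>y_1$, and the tangent $A+By$ at $\xi_a$ has $A>1$.

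This tangent dominates $H$ on $[y_1,\infty)$ by concavity. It dominates $H$ at $0$ and at $y_1$, and hence on $[0,y_1]$ by convexity. For $p>1/2$ the assertion is $1\le A$. ∎

**Lemma 3.** *If $W_i\ge0$ and $P(W_i>y)\le1/(\pi y)$ for all $i$ and $y>0$, then under any dependence*
$$P\Big(\sum_i\omega_iW_i\ge t\Big)\le\frac{2\log(1+m)}{\pi t},\qquad t>0.$$
*This applies to $Y_i^+$ under $P_0$. Under (A1), it applies to $Y_i^-$ under every $P_Q$.*

*Proof.* Omit the zero weights. The event implies $\sum_i\min\{\omega_i(W_i-t/2)^+,t/2\}\ge t/2$. The $i$th term has mean at most
$$\omega_i\int_{t/2}^{t/2+t/(2\omega_i)}\frac{dy}{\pi y}=\frac{\omega_i}\pi\log(1+1/\omega_i).$$
Markov's and Jensen's inequalities give the bound. The last assertions follow from $\arctan(1/y)\le1/y$. ∎

**Lemma 4.** *Let $f_1,\dots,f_m$ be bounded lower semicontinuous functions on the probability simplex. If $\sum_i\omega_if_i(\omega)\le c$ for all $\omega$, then $\max_if_i(\omega)\le c$ for some $\omega$.*

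*Proof.* Apply Fan's inequality to $f(\omega,\nu)=\sum_i\nu_if_i(\omega)$. ∎

### Proof of Theorem 1

Write $z=z_a$.

*Step 1. The TCCT rejects when the likelihood ratio is large.* Lemmas 1(ii) and 2 give
$$L_Q=\sum_i\omega_iL_{Q_i}\le A+B\cdot\mathrm{TCCT}.$$
Hence $L_Q\ge e^{z^2/2}$ implies $\mathrm{TCCT}\ge\xi_a$, almost surely.

*Step 2. The case $\alpha=a$.* If $Q$ is the point mass at zero, the left side of (2) is at most $a$. Letting $c\to\infty$ in the definition of $\delta$ shows that $a\le\delta(a)$.

Otherwise, take $g$ from Lemma 1 and choose $b\ge z$ with $g(b)=z^2/2$. The Neyman–Pearson lemma and Step 1 give
$$\beta^*_a(Q)=\int_z^\infty e^g\phi,\qquad P_Q(\mathrm{TCCT}\ge\xi_a)\ge\int_b^\infty e^g\phi.$$
Put $c=\sqrt{b^2-z^2}$ and $\lambda=b-c$. Since $\lambda(b+c)=z^2$, we have $0<\lambda\le z$. The line $x\mapsto\lambda x-\lambda^2/2$ takes the value $\lambda^2/2\ge g(\lambda)$ at $\lambda$ and the value $z^2/2=g(b)$ at $b$. By convexity it dominates $g$ on $[\lambda,b]$, which contains $[z,b]$. Therefore
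$$\int_z^be^g\phi\le\int_z^b\phi(x-\lambda)\,dx=\Phi(c)-\Phi\big(c+z-\sqrt{z^2+c^2}\big)\le\delta(a).$$

*Step 3. Change of level.* On $[0,\infty)$ we have $e^g\phi\le(2\pi)^{-1/2}$, where $g=0$ if $Q$ is the point mass at zero. Also $\phi(x)/\{1-\Phi(x)\}\ge x$. Thus
$$\beta^*_\alpha(Q)-\beta^*_a(Q)\le\frac{z_a-z_\alpha}{\sqrt{2\pi}}\le\frac{\log(\alpha/a)}{\sqrt{2\pi}\,z_\alpha}.$$
This proves (2).

*Step 4. The negative terms.* Put $\epsilon=\sqrt{a\log(1+m)}$ and $a'=a/(1+\epsilon)$. By (2),
$$\beta^*_a(Q)-P_Q(\mathrm{TCCT}\ge\xi_{a'})\le\delta(a)+\epsilon.$$
Furthermore,
$$\xi_{a'}-\xi_a=\int_{a'}^a\frac{\pi\,dp}{\sin^2(\pi p)}\ge\frac\epsilon{\pi a}.$$
By Lemma 3, $P_Q(\sum_i\omega_iY_i^-\ge\xi_{a'}-\xi_a)\le2\epsilon$. Since $\mathrm{CCT}=\mathrm{TCCT}-\sum_i\omega_iY_i^-$,
$$\beta^*_a(Q)-P_Q(\mathrm{CCT}\ge\xi_a)\le\delta(a)+3\epsilon.$$
Adding the inequality of Step 3 gives the assertion for the CCT.

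*Step 5. Proof of (3).* The substitution $s=c+z-\sqrt{z^2+c^2}$ gives
$$\delta(a)=\sup_{0<s<z}\Big\{\Phi\Big(s+\frac{s^2}{2(z-s)}\Big)-\Phi(s)\Big\}.$$
For $s\le\sqrt z$, the difference is at most
$$\frac{s^2\phi(s)}{2(z-\sqrt z)}\le\frac1{e\sqrt{2\pi}\,(z-\sqrt z)}.$$
For $s>\sqrt z$, it is at most $1-\Phi(\sqrt z)=o(1/z)$. Taking $s=\sqrt2$ gives the matching lower bound. ∎

### Proof of Corollary 1

Here $a\le0.025$. Since $\mathrm{CCT}\le\mathrm{TCCT}$, Lemma 3 bounds both sizes by
$$2\log(1+m)\tan(\pi a)/\pi\le3a\log(1+m)=\alpha.$$
Apply Theorem 1, using $\delta(a)\le\delta(\alpha)$ and $3\sqrt{a\log(1+m)}=\sqrt{3\alpha}$. Exact calibration can only enlarge the rejection region. ∎

### Proof of Theorem 2

Part (i) follows from Theorem 1, because $\log(\alpha/a)\to0$ and $\sqrt{a\log(1+m)}\le\alpha^{1/4}=o(1/z_\alpha)$.

For (ii), put $k=\lfloor m/e\rfloor$ and $\theta=z_{\alpha/(2k)}$. For a set $J$ of $k$ indices, consider the mixture of matched alternatives
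$$\frac1m\sum_{i\in J}P_{i,\theta}+\Big(1-\frac km\Big)P_0.$$
The test $\{\max_{i\in J}|Z_i|\ge\theta\}$ has level $\alpha$ and power at least $k/(2m)$ against this mixture. Let $\psi$ be any level-$\alpha$ test, and put $\bar\beta=m^{-1}\sum_iE_{i,\theta}\psi$. Averaging over $J$ gives
$$S(\psi)\ge\frac km\Big(\frac12-\bar\beta\Big)-\alpha.\tag{4}$$

The events $A_i=\{|Z_i|>\max_{j\ne i}|Z_j|\}$ are disjoint, and $P_{i,\theta}(A_i^c)\le2m\{1-\Phi(\theta/2)\}$. The sizes of the tests $\psi1_{A_i}$ therefore sum to at most $\alpha$. The largest power against $P_{i,\theta}$ at size $x$ is
$$\Phi(\theta-z_{x/2})+\Phi(-\theta-z_{x/2}).$$
This is increasing in $x$, and it is concave because tests can be randomized. By Jensen's inequality,
$$\bar\beta\le\Phi(\theta-z_{\alpha/(2m)})+(2m+1)\{1-\Phi(\theta/2)\}.$$
Since $\log m=o(\log(1/\alpha))$, we have $\theta\sim z_\alpha$, and the last term is $o(1/z_\alpha)$. Mills' ratio gives
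$$z_{\alpha/(2m)}-\theta\sim\frac{\log(m/k)}{z_\alpha}\sim\frac1{z_\alpha}.$$
Hence $1/2-\bar\beta\ge(1-o(1))/(\sqrt{2\pi}\,z_\alpha)$. Substitute this into (4). ∎

### Proof of Theorem 3

Define
$$f_i(\omega)=\sup_{Q\in\mathcal M_i}\Big\{E_Q\psi-P_Q\Big(\sum_j\omega_jY_j\ge\xi_a\Big)\Big\}.$$
The $Y_j$ are finite almost surely. By Fatou's lemma, each probability is upper semicontinuous in $\omega$, so $f_i$ is lower semicontinuous. The suprema for different $i$ can be approached independently. Corollary 1 therefore gives $\sum_i\omega_if_i(\omega)\le\Delta(\alpha,m)$ for all $\omega$. Apply Lemma 4. ∎

### Proof of Theorem 4

Take $\alpha_0$ small enough that $\ell\ge10$ and $\eta\le1$. Let $\psi$ be the given test. Its power against $P_{i,\theta_i}$ is at most $\Phi(\theta_i-z_\alpha)$, so $\theta_i\ge z_\alpha\ge1$. Put $\rho=(1+\eta)^{-1/2}$ and $\tau_i=\theta_i/\rho$.

*Step 1. A slightly stronger signal permits a smaller level.* We have $E_{i,\tau_i}U_\rho\psi=\beta_i$. The region $\{U_\rho\psi\ge1/\ell\}$ thus has probability at least $\beta_i-1/\ell$ under $P_{i,\tau_i}$. By Nelson's and Markov's inequalities, its null probability is at most
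$$\ell^{2+\eta}\alpha^{1+\eta/2}\le\alpha/\ell^2.$$

Let $K_\nu$ be the acceptance region of the most powerful test of size $\alpha/\ell^2$ against $\sum_i\nu_iP_{i,\tau_i}$. It is a sublevel set of $\sum_i\nu_iL_{i,\tau_i}$, so it is convex and symmetric. By optimality,
$$\sum_i\nu_iP_{i,\tau_i}(K_\nu)\le1-\sum_i\nu_i\beta_i+1/\ell\le0.6.\tag{5}$$
By Lemma 1, the null distribution function of this likelihood ratio is continuous, and strictly increasing on its support. Hence the critical value and the probabilities $P_{i,\tau_i}(K_\nu)$ are continuous in $\nu$. Lemma 4 now provides one symmetric convex set $K$ with
$$P_0(K^c)=\alpha/\ell^2,\qquad P_{i,\tau_i}(K)\le0.6\quad\text{for every }i.$$
By symmetry and Prékopa's theorem, $r\mapsto P_{i,r\tau_i}(K)$ is log-concave. Its value at zero is at least $0.9$, so
$$P_{i,r\tau_i}(K)\le(2/3)^r,\qquad r\ge1.\tag{6}$$

*Step 2. The Cauchy score is comparable to a mixture of likelihood ratios.* The function
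$$\kappa(x)=\int_0^\infty\lambda\cosh(\lambda x)e^{-\lambda^2/2}\,d\lambda=1+\frac{x\{\Phi(x)-1/2\}}{\phi(x)}$$
is even and convex. The product $2\{1-\Phi(|x|)\}\kappa(x)$ is continuous and positive, and tends to one as $|x|\to\infty$. Also,
$$\frac1{\pi p}-1\le\{\cot(\pi p)\}^+\le\frac1{\pi p}.$$
So there are absolute constants $c_1,c_2>0$ with $c_1\kappa(Z_i)-1\le Y_i^+\le c_2\kappa(Z_i)$. Define
$$F_\nu=\sum_i\frac{\nu_i}{\tau_i^2}\kappa(Z_i)=\sum_i\nu_i\int_0^\infty rL_{i,r\tau_i}\,dr,\qquad T_\pm=\sum_i\frac{\nu_i}{\tau_i^2}Y_i^\pm.$$
Then $c_1F_\nu-1\le T_+\le c_2F_\nu$. The statistics $T_+$ and $T_+-T_-$ are positive multiples of the TCCT and the CCT.

*Step 3. The critical value is bounded independently of $m$.* By (6),
$$E_0(F_\nu1_K)\le\frac12+\int_1^\infty r(2/3)^r\,dr\le7.$$
Consequently,
$$P_0(T_+\ge14c_2/\alpha)\le P_0(K^c)+\alpha/2\le\alpha.$$
Put $M=(14c_2+2)/c_1$ and $C_\nu=\{F_\nu<M/\alpha\}$. This set is convex and symmetric. Outside it, $T_+\ge(14c_2+1)/\alpha$, so the exactly calibrated TCCT rejects. In particular, $P_0(C_\nu)\ge1-\alpha$.

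The exactly calibrated CCT also rejects outside $C_\nu$, unless $T_-\ge1/\alpha$. By Lemma 3, under every alternative,
$$P(T_-\ge1/\alpha)\le\alpha\log(1+m)/\min_i\theta_i^2.\tag{7}$$

*Step 4. Power.* Consider the probability measure
$$\bar P=\sum_i\nu_i\int_1^{1/\rho}\frac{2r}\eta P_{i,r\tau_i}\,dr.$$
Its likelihood ratio is at most $2F_\nu/\eta$. Hence, if $\alpha_0$ is small enough,
$$\bar P(C_\nu\setminus K_\nu)\le\frac{2M}{\eta\alpha}\cdot\frac\alpha{\ell^2}\le\frac1\ell.$$
By Anderson's inequality, $\bar P(K_\nu)$ is at most the left side of (5). Since $\tau_i/\rho=(1+\eta)\theta_i$, a second application of that inequality gives
$$\sum_i\nu_iP_{i,\theta_i'}(C_\nu)\le\bar P(C_\nu)\le1-\sum_i\nu_i\beta_i+2/\ell\tag{8}$$
for all $\theta_i'\ge(1+\eta)\theta_i$. This proves (i).

For (ii), apply Lemma 4 to the lower semicontinuous functions
$$f_i(\nu)=P_{i,(1+\eta)\theta_i}(C_\nu)-1+\beta_i.$$
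Anderson's inequality extends the conclusion to larger effects. The assertions for the CCT follow from (7). ∎

### Proof of Theorem 5

(i) Choose levels $\alpha_m\to0$ at which $\theta$ is detected. Apply Theorem 4(i) at level $\alpha_m$, with all $\theta_i=\theta$ and $\nu=\omega$. The rejection region at the fixed level eventually contains the one at level $\alpha_m$. For the CCT, the additional error $\alpha_m\log(1+m)/\theta^2$ tends to zero.

(ii) Suppose that $P_Q$ is contiguous to $P_0$ and that $P_{Q'}(A_m)\to0$. The functions $x\mapsto\int1_{A_m}(x+y)\,Q'(dy)$ take values in $[0,1]$, and their $P_0$-means tend to zero. Their $P_Q$-means then tend to zero too, that is,
$$P_{Q*Q'}(A_m)\to0.\tag{9}$$
In particular, contiguity is preserved under convolution of priors. This proves the contiguity assertion by induction on $k$.

Put $\zeta=\epsilon/4$ and apply (8) to the detectable strength $(1+\zeta/2)\theta^*$. We obtain symmetric convex sets $C$, outside which the TCCT eventually rejects, such that
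$$P_0(C)\to1,\qquad P^{(1)}_{(1+\zeta)\theta^*}(C)\to0.$$
Let $h(\mu)=P_\mu(C)$, $\mu_j=\theta^*s_ju_{I_j}$ and $\sigma=\sum_{j\le k}\mu_j$. Set
$$y=(1+\zeta)\mu_1+(1-\zeta)\sum_{j=2}^k\mu_j.$$
By (9), $h(y)\to0$ in probability. We can write
$$y=\lambda(1+\epsilon)\sigma+(1-\lambda)c\mu_1,\qquad\lambda=\frac{1-\zeta}{1+\epsilon},\quad c=\frac{2(1+\epsilon)}5<1.$$
Contiguity at strength $c\theta^*$ gives $h(c\mu_1)\to1$ in probability. By log-concavity,
$$h(y)\ge h\{(1+\epsilon)\sigma\}^\lambda\,h(c\mu_1)^{1-\lambda}.$$
Therefore $h\{(1+\epsilon)\sigma\}\to0$ in probability, and so $P^{(k)}_{(1+\epsilon)\theta^*}(C)\to0$. For the CCT, use (7) as well. ∎

### Proof of Theorem 6

(i) The matrix $R$ is homogeneous under coordinatewise sign changes of $v$. Under $P_{v,\theta}$, the mean of $V$ is $\pm\sqrt\rho\,\theta$, which diverges. Hence $\theta/2$ is detectable, and Theorem 5(i) gives the assertion for the TCCT.

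The MINP is based on
$$\max_v|Z_v|=\sqrt\rho\,|V|+\sqrt{(1-\rho)/n}\sum_j|W_j|.$$
The first term is $o_p(1)$ under both hypotheses, because $\rho\theta\to0$. Under the alternative, the $|W_j|$ are independent and distributed as $|N(t,1)|$, with $t^2\le\theta^2/n$. Their mean is $\sqrt{2/\pi}+O(t^2)$, and $\sqrt n\,t^2\to0$. By Lyapunov's theorem,
$$(1-\rho)^{-1/2}\max_v|Z_v|-\sqrt{2n/\pi}$$
converges in law to $N(0,1-2/\pi)$ under both hypotheses. The power therefore tends to $\alpha$.

(ii) Give the smaller block $\lceil m/\log m\rceil$ members, so that both blocks have size $\alpha^{-1+o(1)}$. On the larger block use the alternatives $P_{i,\theta}$ with $\theta=\sqrt{2s\log(1/\alpha)}$, and on the smaller block use the null. Under $P_{i,\theta}$ we have $p_i=\alpha^{s+o_p(1)}$. It suffices to choose $s$ so that some level-$\alpha$ test has power tending to one while the power of $\psi$ tends to zero.

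For $r>1$, let the repeated block be the larger one, and take $1<s<2-1/r$. The $z$-test for the repeated statistic has power tending to one. The smallest $p$-value in the independent block forces the critical value of $\sum_ip_i^{-r}$ to be at least $\alpha^{-2r+o(1)}$. Under the alternative, the statistic is at most $\alpha^{-1-rs+o_p(1)}+O_p(m^r)$, which is of smaller order.

For the MINP, use the same blocks and $s=3/2$. Its cutoff is $\alpha^{2+o(1)}$, while the smallest $p$-value is $\alpha^{3/2+o_p(1)}$.

For $r<1$, let the independent block be the larger one, and take $2<s<1+1/r$. Bonferroni's test has power tending to one. The repeated block forces the critical value to be at least $\alpha^{-1-r+o(1)}$. Under the alternative, the statistic is at most $O_p(m)+\alpha^{-rs+o_p(1)}$, which is again of smaller order.

Finally, $\Delta(\alpha,m)\to0$ for $m=\lceil1/\alpha\rceil$, so Corollary 1 gives the assertion for the CCT. ∎
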